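# The Limits of Majority Power and Veto Power in Multi-Round Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondratev and Nesterov showed that a majority divided among $k$ candidates is sure to elect one of them if its share exceeds $k/(k+1)$ under the plurality rule, or $\max\{k/(k+2),1/2\}$ under plurality with runoff. We ask how far these quotas can be lowered by any deterministic procedure in which sincere voters mark one candidate from a common menu in each of $r$ rounds. For two rounds we find the exact answer for every $k$. It is $1-(1+o(1))/\sqrt{k}$, and one simple rule attains it for all $k$ at once. For $r$ rounds and $m$ candidates, we find the lowest quota valid for all $k$ among procedures that only eliminate candidates. We then prove that such a quota $q\ge 5/6$ requires $m\le(1-q)^{-r}$, even if candidates may enter late or return and each voter's ballots can be linked. This is tight whenever $1/(1-q)$ is an integer. If ballots rank $t$ candidates, the best quota is $1-(t+o(1))m^{-1/r}$ for fixed $r$ and $t$. Finally, if $r$ and $t$ are fixed and $m$ is arbitrary, a procedure can let a group veto its $l$ least preferred candidates, with a quota below one, for only finitely many $l$.

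## 1. Introduction

A majority is commonly assumed to be able to protect itself at the polls. James Madison relied on this:

> If a faction consists of less than a majority, relief is supplied by the republican principle, which enables the majority to defeat its sinister views by regular vote. (Federalist 10.)

A regular vote may give no relief to a majority that is divided among several candidates. In this paper we determine how much protection such a majority can be given in a limited number of rounds.

Table 1 illustrates the problem. Seventy percent of the voters prefer each of $b_1,\dots,b_5$ to both $a_1$ and $a_2$, but they disagree about which of the five is best.

**Table 1.** A divided majority

| share of voters | 15% | 15% | 14% | 14% | 14% | 14% | 14% |
|---|---|---|---|---|---|---|---|
| first choice | $a_1$ | $a_2$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ | $b_5$ |
| last two choices | any | any | $a_1,a_2$ | $a_1,a_2$ | $a_1,a_2$ | $a_1,a_2$ | $a_1,a_2$ |

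*Notes*: The remaining positions can be filled arbitrarily.

Under plurality with runoff the finalists are $a_1$ and $a_2$, so the majority loses. A third finalist would save it. But always admitting three finalists creates another danger, since a majority of 60% may then split evenly between two of them and lose to the third.

Kondratev and Nesterov (2020) measure this vulnerability by the **$(q,k)$-majority criterion**. It requires that if more than a share $q$ of the voters rank the same $k$ candidates above all others, then one of these candidates wins. They prove that the minimal quota $q$ is $k/(k+1)$ for the plurality rule and $\max\{k/(k+2),1/2\}$ for plurality with runoff. Instant-runoff voting has quota $1/2$, but it needs full rankings or up to $m-1$ rounds for $m$ candidates. Their bounds are tight for these particular rules. They leave open whether a different rule could do better with the same ballots and the same number of rounds.

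We show that a much better two-round rule exists. Let the two leaders advance if together they have more than $1/3$ of the votes. Otherwise let the three leaders advance if together they have more than $1/4$, and so on. The second round is decided by plurality. This **flexible runoff** has quota

$$Q(k)=\min_{j\ge2}\ \max\left\{\frac{k}{k+j},\ \frac{j-1}{j}\right\},$$

and no two-round procedure with single-mark ballots has a lower quota for any $k$ (Theorem 1). The opposition that a divided majority can withstand thus rises from about $2/k$ to about $1/\sqrt k$ of the electorate. Plurality with runoff is optimal exactly when $k\le4$.

With $r$ rounds the square root becomes an $r$-th root. Among procedures that only eliminate candidates, we find the exact number of candidates for which a given quota can be guaranteed (Theorem 2).

The harder question is whether a designer gains by going beyond elimination. She could hold preliminary heats, bring back eliminated candidates, or track how each voter's choice changes between rounds. For the quotas $5/6,\ 6/7,\ 7/8,\dots$ we prove that these devices do not allow even one additional candidate (Theorem 3). For all quotas we prove a slightly weaker bound, which also covers ballots that rank several candidates (Theorem 4). For a fixed number of single-mark rounds, even a separate menu for each voter increases the tolerable opposition by at most a constant factor (Theorem 5).

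**Veto power** behaves differently. One round already gives a quota below one for every number $k$ of preferred candidates. No fixed number of rounds, with ballots of fixed length and a common menu, does the same for every number $l$ of disliked candidates (Theorem 6).

The closest earlier work is that of Kondratev and Nesterov, whose criteria we use throughout. Grofman (2008) classifies runoff methods by their number of rounds and their advancement rules. Brams and Kilgour (2011) already propose letting the number of finalists depend on the vote totals, on the basis of a measure of deservingness. Other studies concern the information needed to compute a *given* rule. They consider communication (Conitzer and Sandholm, 2005; de Panafieu et al., 2026), queries about small sets of candidates (Halpern et al., 2024), and truncated ballots (Tomlinson et al., 2023). We fix only the guarantee and optimize over rules.

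Several of our tools are familiar. Lemma 1 is the usual argument that instant-runoff voting respects a mutual majority, and we claim no novelty for eliminating many candidates at once. Indistinguishable profiles are a standard route to lower bounds, used for example by Halpern et al. (2024).

Section 2 defines the criteria and the procedures, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Model

### 2.1. Voting Problem

There are $n\ge1$ voters and a set $A$ of $m\ge2$ candidates. A **profile** gives each voter a strict ranking of $A$. A voting rule maps each profile to a nonempty **choice set**. The number of voters is arbitrary.

A nonempty set $B\subsetneq A$ is **$q$-supported** if more than $qn$ voters rank every member of $B$ above every other candidate. The following criteria are those of Kondratev and Nesterov (2020).

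**$(q,k,m)$-majority criterion.** In every profile with $m$ candidates, every $q$-supported set of size $k$ contains the choice set.

**$(q,k)$-majority criterion.** The $(q,k,m)$-majority criterion holds for all $m>k$.

**$q$-mutual majority criterion for $m$ candidates.** The $(q,k,m)$-majority criterion holds for all $k<m$. For $q=1/2$ this is the classical mutual majority criterion (see, e.g., Woodall, 1997).

**$(q,l)$-veto criterion.** The $(q,m-l,m)$-majority criterion holds for all $m>l$.

### 2.2. Voting Procedures

In each round $s=1,\dots,r$ of an **$r$-round procedure**, a nonempty **menu** $S_s\subseteq A$ is announced and every voter marks her most preferred member of it. Each menu, and finally the choice set, is a deterministic function of $A$, $n$ and the ballots cast so far.

The procedure may see who cast each ballot. It need not be anonymous or neutral. The menus need not be nested, and the winner need not belong to the last menu. A procedure that stops early can be regarded as repeating a menu.

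An **elimination procedure** has $A=S_1\supseteq S_2\supseteq\dots\supseteq S_r$, and its choice set lies in $S_r$. The plurality rule and plurality with runoff are examples.

We also consider two extensions. With **ballot length $t$**, each voter ranks her best $\min\{t,|S_s|\}$ members of the menu. With **personal menus**, different voters may receive different menus in the same round. Unless stated otherwise, $t=1$ and the menu is common to all voters.

For $q\in[1/2,1)$ define

$$N_0(q)=1,\qquad N_s(q)=\left\lfloor\frac{N_{s-1}(q)}{1-q}\right\rfloor .$$

If $1/(1-q)$ is an integer, then $N_s(q)=(1-q)^{-s}$.

The **flexible runoff with $r$ rounds** is the following elimination procedure. Let $P_j$ be the combined vote share of the $j$ leaders of the first round, with $P_j=1$ for $j\ge m$. Let $q^*$ be the smallest $q\in[1/2,1)$ such that

$$P_{N_{r-1}(q)}\ge 1-q. \tag{1}$$

After round $s$, keep the $N_{r-s}(q^*)$ candidates with the most marks in that round, or all of them if there are fewer. Ties are broken by any fixed order. The one candidate kept after round $r$ wins.

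The number $q^*$ exists because each $N_s$ is nondecreasing and right-continuous, and (1) holds at $q=1-1/m$.

For $r=2$, we have $N_1(q)=j$ exactly when $1/(j+1)<1-q\le1/j$. The number of finalists is therefore the smallest $j\ge2$ with $P_j>1/(j+1)$. This is the rule described in the Introduction. In Table 1 it admits three finalists, and the majority wins.

## 3. Results

### 3.1. Two Rounds

For two rounds, one rule is optimal for every $k$.

**Theorem 1.** Let $k\ge1$.

1) The flexible runoff with two rounds satisfies the $(q,k)$-majority criterion for each $q\ge Q(k)$.

2) If $q<Q(k)$, no two-round procedure satisfies the $(q,k)$-majority criterion.

Part 2 applies even to procedures designed for one particular $k$, whereas the flexible runoff does not use $k$ at all. Taking $j$ close to $\sqrt k$ in the definition of $Q$ gives $Q(k)=1-(1+o(1))/\sqrt k$, and other values of $j$ do no better. Table 2 compares this quota with the earlier ones.

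**Table 2.** Minimal quota $q$ for the $(q,k)$-majority criterion

| $k$ | 2 | 3 | 4 | 5 | 6 | 12 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|
| Plurality | 0.667 | 0.750 | 0.800 | 0.833 | 0.857 | 0.923 | 0.952 | 0.990 |
| Plurality with runoff | 0.500 | 0.600 | 0.667 | 0.714 | 0.750 | 0.857 | 0.909 | 0.980 |
| Best two-round procedure | 0.500 | 0.600 | 0.667 | 0.667 | 0.667 | 0.750 | 0.800 | 0.909 |

*Notes*: The first two rows follow from Theorems 1 and 5 of Kondratev and Nesterov (2020). The last row is $Q(k)$.

### 3.2. Any Number of Rounds

We first give the exact bound for elimination procedures.

**Theorem 2.** Let $r\ge1$ and $q\in[1/2,1)$.

1) The flexible runoff with $r$ rounds satisfies the $(q,k,m)$-majority criterion whenever $m\le N_r(q)$ or $k\le N_r(q)-N_{r-1}(q)$.

2) If $m>N_r(q)$, no $r$-round elimination procedure satisfies the $q$-mutual majority criterion for $m$ candidates.

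For example, three rounds protect a two-thirds majority if there are at most 27 candidates. They also protect it, however large the field, if it is divided among at most 18 candidates. For $r=2$ and $q=1/2$ the conditions in part 1 read $m\le4$ or $k\le2$. These are the cases in which Kondratev and Nesterov observed that plurality with runoff matches instant-runoff voting.

The proof of part 2 uses nested menus in an essential way. When menus are nested, a voter who once marks a surviving candidate keeps marking that candidate. With arbitrary menus, different rounds can reveal different supporters of the same candidates, and the procedure can add up this evidence. The next theorem shows that, for high quotas, the gain never outweighs the cost of obtaining it.

**Theorem 3.** Let $q\in[5/6,1)$. If an $r$-round procedure satisfies the $q$-mutual majority criterion for $m$ candidates, then

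$$m\le(1-q)^{-r}.$$

Together with Theorem 2, this settles the problem when $q=1-1/\lambda$ for an integer $\lambda\ge6$: a suitable procedure exists if and only if $m\le\lambda^r$. It also shows that if $m>6^r$, every $r$-round procedure needs a quota of at least $1-m^{-1/r}$.

### 3.3. Longer Ballots and Personal Menus

The next result covers all quotas of at least one half, and all ballot lengths.

**Theorem 4.** Let $r,t\ge1$ and $q\in[1/2,1)$, and consider $r$-round procedures with ballot length $t$.

1) If $m\le\lfloor t/\ln(1/q)\rfloor^r$, some elimination procedure satisfies the $q$-mutual majority criterion for $m$ candidates.

2) If $m>\left(\frac{t}{1-q}+2\right)^r$, no procedure satisfies it.

Thus, for fixed $r$ and $t$, the best quota satisfies

$$1-q=(t+o(1))\,m^{-1/r}\qquad (m\to\infty).$$

The ballot length affects the coefficient, while the number of rounds affects the exponent. To match two single-mark rounds, a one-round ballot must rank at least $(1-o(1))\sqrt m$ candidates.

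For $t=1$ the same asymptotics hold in terms of $k$. By Theorem 2, the flexible runoff has quota at most $1-1/(\lceil k^{1/r}\rceil+1)$ for all sets of at most $k$ candidates, whatever $m$ is. Applying Theorem 4 with $m=k+1$ shows that a quota valid for all such sets must satisfy $1-q\le(1+o(1))k^{-1/r}$.

Personal menus do not change the exponent either.

**Theorem 5.** Let $\gamma\ge2$ be an integer and let $m\ge2\gamma^r$. If an $r$-round procedure with single-mark ballots and personal menus satisfies the $q$-mutual majority criterion for $m$ candidates, then $1-q<r/(\gamma-1)$.

For fixed $r$ this gives $1-q=O(m^{-1/r})$.

### 3.4. Veto Power

Kondratev and Nesterov (2020, Table 5) find that no quota below one secures a veto under the plurality rule. Under plurality with runoff, such a quota exists only for $l=1$. A limitation of this kind is unavoidable.

**Theorem 6.**

1) Fix $r$, $t$ and an $r$-round procedure with ballot length $t$ that is defined for every $m$. There are only finitely many $l$ for which it satisfies the $(q,l)$-veto criterion with some $q<1$.

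2) Let $1/2\le q_1\le q_2\le\dots$ be quotas below one, and put

$$M_0=1,\qquad M_s=\left\lfloor \frac{M_{s-1}}{1-q_{M_{s-1}}}\right\rfloor .$$

An $r$-round elimination procedure with single-mark ballots that satisfies the $(q_l,m-l,m)$-majority criterion for all $l<m$ exists if and only if $m\le M_r$.

For instance, the veto quotas of the Borda rule are $q_l=l/(l+1)$. Elimination procedures with one, two, three and four rounds can match them for at most $2$, $6$, $42$ and $1806$ candidates, respectively.

## 4. Concluding Remarks

We have determined how far the quotas of the plurality rule and of plurality with runoff can be improved by adding rounds and choosing the menus well.

**Design of runoffs.** The optimal two-round rule departs from the usual runoff only when the two leaders together receive at most a third of the votes. This change leaves the quota unchanged for $k\le4$ and strictly lowers it for every $k\ge5$.

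**Open cases.** With arbitrary menus and $q<5/6$, we do not know whether $m\le(1-q)^{-r}$ remains necessary. At $q=1/2$, Theorems 2 and 4 place the minimal number of rounds between $\frac12\log_2m$ and $\lceil\log_2m\rceil$. We also do not know whether the factor $r$ in Theorem 5 can be removed.

**Limitations.** The results concern deterministic procedures, sincere voters and worst-case profiles, and some of the profiles we construct have many voters. The lower bounds apply to ballots that report the top of a ranking, and other ballot formats may behave differently. We make no claim about monotonicity or resistance to manipulation.

## Appendix

We begin with three lemmas.

**Lemma 1.** Suppose that a $q$-supported set $B$ meets a menu $S$. If the members of $X\subseteq S$ together receive at least $(1-q)n$ marks, then $B$ meets $X$.

*Proof.* More than $qn$ voters mark a member of $B$, and at least $(1-q)n$ mark a member of $X$. Some voter does both. ∎

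The **uniform profile** has $m!$ voters, one for each ranking. For a given procedure with ballot length $t$, let $S_1,\dots,S_r$ be its menus on this profile, and let $w$ be a member of its choice set. For $D\subseteq A$, let $\beta(D)$ be the share of voters whose ballot lists a member of $D$ in some round whose menu is not contained in $D$.

**Lemma 2.** Let $w\in D\ne A$. If the procedure satisfies the $(q,m-|D|,m)$-majority criterion, then $\beta(D)\ge1-q$.

*Proof.* Take every voter not counted in $\beta(D)$ and move $D$ to the bottom of her ranking, keeping the orders within $D$ and within $A\setminus D$. Her ballot on a menu contained in $D$ does not change. Her ballot on any other $S_s$ lists only candidates outside $D$, so it does not change either.

By induction on the rounds, the menus and the choice set stay the same. If $\beta(D)<1-q$, then $A\setminus D$ is now $q$-supported although $w$ is chosen. ∎

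**Lemma 3.** Let $\gamma>1$ and $m>\gamma^r$. There is a set $I\subseteq\{1,\dots,r\}$ such that $D=\{w\}\cup\bigcup_{s\in I}S_s$ has the following properties. It differs from $A$, and for every $d\ge1$ its union with any $d$ menus indexed outside $I$ has more than $\gamma^d|D|$ members.

*Proof.* Choose $I$ maximal under inclusion subject to $|D|\le\gamma^{|I|}$. The empty set satisfies this condition. Then $|D|\le\gamma^r<m$. By maximality, adding $d$ further menus gives more than $\gamma^{|I|+d}\ge\gamma^d|D|$ candidates. ∎

### Proof of Theorem 1

1) We use Theorem 2, whose proof is independent of this one. Let $j$ attain the minimum defining $Q(k)$, and let $Q(k)\le q<1$. Since $q\ge(j-1)/j$, we have $N_1(q)\ge j$. Since $q\ge k/(k+j)$,

$$N_2(q)-N_1(q)=\left\lfloor \frac{N_1(q)\,q}{1-q}\right\rfloor\ge\left\lfloor\frac{jq}{1-q}\right\rfloor\ge k.$$

The claim follows from part 1 of Theorem 2.

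2) Now let $j\ge1$ be the integer with $j(j-1)<k\le j(j+1)$, and put $n=\min\{k,j^2\}+j$. Then

$$1\le n-j\le k,\qquad n\le j(j+1),\qquad Q(k)\le\frac{n-j}{n}.$$

For the last inequality, use the index $j$ in the definition of $Q(k)$ if $k<j^2$, and the index $j+1$ otherwise.

Take $n$ voters and $m=2n+k$ candidates. We supply ballots so that, whichever candidate $w$ is chosen, they are consistent with a profile in which $n-j$ voters top-rank a $k$-element set $B$ that excludes $w$. This violates the criterion for every $q<Q(k)$.

*Case 1.* $|S_1|<n$. All voters mark the same $x\in S_1$.

If $|S_2\setminus S_1|<n$, they answer the second round according to a common ranking of $S_1\cup S_2$ that starts with $x$. They can then all top-rank the same $k$ candidates outside $S_1\cup S_2\cup\{w\}$.

Otherwise they mark distinct members of $S_2\setminus S_1$, and each voter ranks her second mark first overall. Choose $n-j$ voters who did not mark $w$ in that round. Extend their second marks to a $k$-element set $B$ disjoint from $S_1\cup\{w\}$. These voters can rank $B$ on top, and every voter can rank $x$ first within $S_1$.

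*Case 2.* $|S_1|\ge n$. Voter $i$ marks $c_i$ and ranks it first overall, where $c_1,\dots,c_n\in S_1$ are distinct. Put $C=\{c_1,\dots,c_n\}$ and $e=k-(n-j)\ge0$.

Given $S_2$, let $X$ consist of $S_2\cap C$ and $\min\{e,|S_2\setminus C|\}$ further members of $S_2$. A voter with $c_i\in S_2$ marks $c_i$ again. The other voters mark members of $X$, or arbitrary members of $S_2$ if $X$ is empty. If $|X|>j$, we distribute these marks so that no candidate receives more than $j$ in the second round. This is possible because $n\le j(j+1)$.

It suffices to find a group $V$ of $n-j$ voters and a $k$-element set $B\not\ni w$ such that:

- $B$ contains the first marks of $V$;
- $B$ either contains the second marks of $V$ or is disjoint from $S_2$.

The voters in $V$ can then rank $B$ on top without changing their ballots. There are three possibilities.

(a) $X=\emptyset$. Then $S_2\cap C=\emptyset$ and $e=0$, so $k=n-j$. Take $B\subseteq C\setminus\{w\}$ of size $k$, and let $V$ be the voters whose first marks form $B$.

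(b) $|X|\le j$ and $w\in X$. We claim that $|A\setminus S_2|\ge k$. This is clear if $X=S_2$. Otherwise $|X\setminus C|=e$, so $|S_2\cap C|\le j-e=n-k$, and $C\setminus S_2$ already has at least $k$ members. At least $n-j$ voters have first marks outside $S_2$. Let $V$ consist of $n-j$ of them, and extend their first marks to a $k$-element set $B\subseteq A\setminus S_2$.

(c) $X\ne\emptyset$, and either $|X|>j$ or $w\notin X$. Then at most $j$ voters ever marked $w$. Choose $V$ among the other voters, giving priority to those with $c_i\in X$. Every mark made by $V$ belongs to

$$\{c_i:i\in V\}\cup(X\setminus C).$$

Indeed, if a voter in $V$ changes her mark, then $c_i\notin X$ for that voter, so by the priority rule $V$ contains every voter whose first mark is in $X\setminus\{w\}$. Hence $V$ marks at most $n-j+e=k$ candidates, none of them $w$. Extend these marks to a $k$-element set $B\not\ni w$. ∎

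### Proof of Theorem 2

1) By (1), the candidates kept after the first round received a share of at least $1-q^*$. In a round $s\ge2$, the menu has at most $N_{r-s+1}(q^*)$ members. The candidates kept therefore received a share of at least

$$N_{r-s}(q^*)/N_{r-s+1}(q^*)\ge1-q^*.$$

Applying Lemma 1 in each round shows that the winner belongs to every $q^*$-supported set.

Let $B$ be $q$-supported with $|B|=k$. It remains to check that (1) holds at $q$, since then $q^*\le q$ and $B$ is $q^*$-supported. Write $j=N_{r-1}(q)$.

If $m\le N_r(q)$, then $P_j\ge j/N_r(q)\ge1-q$.

If $k\le N_r(q)-j$, then $k\le jq/(1-q)$. Moreover $P_k>q$, because the supporters of $B$ mark its members. Hence

$$P_j\ge\min\{1,j/k\}\,P_k\ge\min\{q,\ jq/k\}\ge1-q.$$

2) Suppose that an elimination procedure satisfies the criterion. Run it on the uniform profile and put $S_{r+1}=\{w\}$.

Fix $s\le r$ with $S_{s+1}\ne A$. The menus after round $s$ are contained in $S_{s+1}$. A voter who marks a member of $S_{s+1}$ before round $s$ also marks it in round $s$. Hence $\beta(S_{s+1})\le|S_{s+1}|/|S_s|$, and Lemma 2 gives

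$$|S_s|\le\left\lfloor\frac{|S_{s+1}|}{1-q}\right\rfloor. \tag{2}$$

This also holds trivially if $S_{s+1}=A$. Iterating from $|S_{r+1}|=1$ gives $m\le N_r(q)$. ∎

### Proof of Theorem 3

Put $\lambda=1/(1-q)\ge6$. Suppose that the procedure satisfies the criterion and $m>\lambda^r$. Take $I$ and $D$ from Lemma 3 with $\gamma=\lambda$, and let $h=r-|I|$. We have $h\ge1$, since otherwise $\beta(D)=0$, contrary to Lemma 2.

Order the menus indexed outside $I$ as $T_1,\dots,T_h$ in the following greedy way. Put $U_0=D$. Given $U_j$, let $T_{j+1}$ be a remaining menu with the fewest members outside $U_j$, and put $U_{j+1}=U_j\cup T_{j+1}$. Write

$$u_j=|U_j|,\qquad g_j=\lambda^j|D|,\qquad \delta_j=\frac1{|T_j|}-\frac1{u_j}\ge0.$$

Thus $\delta_j$ measures how far $T_j$ is from containing the preceding sets. By Lemma 3,

$$u_j>g_j\qquad(1\le j\le h). \tag{3}$$

*Step 1: a bound on $\beta(U_j)$.* Fix $j<h$. Draw a uniformly random ranking, and let $\operatorname{top}(S)$ be its best member of $S$. A voter counted in $\beta(U_j)$ has $\operatorname{top}(T_i)\in U_j$ for some $i>j$. We cover this event by three kinds of events.

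First, let $G$ be the event $\operatorname{top}(T_{j+1})\in U_j$. Then

$$\Pr(G)=1-\frac{u_{j+1}-u_j}{|T_{j+1}|}=\frac{u_j}{u_{j+1}}-(u_{j+1}-u_j)\delta_{j+1}.$$

Second, for $i\ge j+2$, let $H_i$ be the event that $\operatorname{top}(T_i)\in U_j$ and $\operatorname{top}(T_i)\ne\operatorname{top}(U_i)$. A given member of $T_i$ is best in $T_i$ but not in $U_i$ with probability $\delta_i$. Hence $\Pr(H_i)\le u_j\delta_i$.

Third, suppose that the voter is counted but neither $G$ nor any $H_i$ occurs. Then $j+2\le h$, and some $c\in U_j$ is best in $U_i$ for an $i\ge j+2$. So $c$ is best in $U_{j+2}$. Since $G$ fails, $c$ lies in $U_j\setminus T_{j+1}$, a set of size $u_{j+1}-|T_{j+1}|$. Conditional on such a $c$ being best in $U_{j+2}$, the order on $T_{j+1}$ is still uniform. This third event therefore has probability at most

$$\frac{u_{j+1}-|T_{j+1}|}{u_{j+2}}\cdot\frac{u_{j+1}-u_j}{|T_{j+1}|}=(u_{j+1}-u_j)\,\delta_{j+1}\,\frac{u_{j+1}}{u_{j+2}}.$$

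Define

$$\kappa_j=\left(\frac{u_{j+1}}{u_j}-1\right)\left(1-\frac{u_{j+1}}{u_{j+2}}\right)\ge0,$$

where the second factor is read as $1$ if $j+1=h$. Add the three bounds and divide by $u_j$. Whenever $U_j\ne A$, Lemma 2 gives

$$\frac1{\lambda u_j}\le\frac1{u_{j+1}}-\kappa_j\delta_{j+1}+\sum_{i\ge j+2}\delta_i. \tag{4}$$

The last sum is what the procedure gains from menus that are not nested. The negative term is what it loses. To compare them, put

$$Y_j=\frac1{u_j}+\frac{\lambda}{\lambda-1}\sum_{i>j}\delta_i .$$

Adding $\frac1{\lambda-1}\sum_{i>j}\delta_i$ to both sides of (4) yields

$$\frac{Y_j}{\lambda}\le Y_{j+1}+\left(\frac1{\lambda-1}-\kappa_j\right)\delta_{j+1}. \tag{5}$$

*Step 2: induction.* We claim that for $j=0,\dots,h$,

$$u_j\le3g_j\qquad\text{and}\qquad Y_j\ge1/g_j. \tag{6}$$

For $j=h$ this contradicts (3), because $Y_h=1/u_h$. So the claim proves the theorem.

For $j=0$ the claim holds because $u_0=g_0$. Assume that it holds for some $j<h$. Since $\lambda\ge6$, we have $u_j\le g_{j+1}/2$, so (3) gives $u_{j+1}>2u_j$. In particular $U_j\ne A$, and (5) applies. Also $|T_{j+1}|\ge u_{j+1}-u_j>u_{j+1}/2$, so

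$$\delta_{j+1}<1/u_{j+1}. \tag{7}$$

Arrange the numbers $|T_i\setminus U_j|$, $i>j$, in nondecreasing order $x_1\le x_2\le\dots$. By the greedy choice, we may take $x_1$ to correspond to $T_{j+1}$. The union of $U_j$ with the menus corresponding to $x_1,\dots,x_d$ is a union of $D$ with $j+d$ menus indexed outside $I$. By Lemma 3, $u_j+d\,x_d>g_{j+d}$. Therefore, for $d\ge2$,

$$x_d>\frac{g_{j+1}\left(\lambda^{d-1}-\frac12\right)}{d}\ge\frac{11}{12}\cdot\frac{6^{d-1}g_{j+1}}{d}.$$

Since $\delta_i\le1/|T_i\setminus U_j|$ and $\sum_{d\ge2}d\,6^{1-d}=11/25$, we obtain

$$\sum_{i\ge j+2}\delta_i\le\frac{12}{25\,g_{j+1}}<\frac1{2g_{j+1}}. \tag{8}$$

Combine (5)–(8), using $\kappa_j\ge0$ and $\lambda/(\lambda-1)\le6/5$:

$$\frac1{g_{j+1}}\le\frac{Y_j}{\lambda}<\frac65\left(\frac1{u_{j+1}}+\frac1{2g_{j+1}}\right).$$

It follows that $u_{j+1}<3g_{j+1}$, which is the first half of (6) for $j+1$.

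If $j+1<h$, this and (3) give $u_{j+2}>2u_{j+1}$. Whether or not $j+1<h$, we conclude that $\kappa_j>1/2>1/(\lambda-1)$. Now (5) gives $Y_{j+1}\ge Y_j/\lambda\ge1/g_{j+1}$, which is the second half of (6). ∎

### Proof of Theorem 4

1) Put $L=\lfloor t/\ln(1/q)\rfloor$, and start with $S_1=A$. We maintain two properties: $|S_s|\le L^{r+1-s}$, and $S_s$ meets every $q$-supported set. The set $S_{r+1}$ then consists of a suitable winner.

Suppose first that some nonempty set of at most $t$ candidates fills the leading places on more than half of the ballots in round $s$. Let $X$ be a smallest such set, and let $B$ be $q$-supported. Some voter has both $X$ and $B\cap S_s$ as initial segments of her ranking of $S_s$, so one of these sets contains the other. By minimality, $X\subseteq B$. Let $S_{s+1}$ consist of one member of $X$.

Otherwise $|B\cap S_s|>t$ for every $q$-supported $B$, so the supporters of $B$ list only members of $B$. Put $j=\min\{|S_s|,L^{r-s}\}$. A uniformly random $j$-element subset of $S_s$ misses a given ballot with probability at most

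$$(1-j/|S_s|)^t\le e^{-t/L}\le q.$$

Some $j$-element set therefore meets at least $(1-q)n$ ballots. It meets the ballot of a supporter of each $q$-supported $B$, and hence meets $B$. Take this set as $S_{s+1}$.

2) Put $\gamma=t/(1-q)+2$, and take $I$ and $D$ from Lemma 3. On the uniform profile, the share of ballots on a menu $S$ that list a member of $D$ is at most

$$\frac{t|S\cap D|}{|S|}\le\frac{t|D|}{|S\cup D|}.$$

Order the menus indexed outside $I$ by nondecreasing $|S\cup D|$. By Lemma 3, the $d$-th menu satisfies $d\,|S\cup D|>\gamma^d|D|$. Therefore

$$\beta(D)\le t\sum_{d\ge1}\frac d{\gamma^d}=\frac{t\gamma}{(\gamma-1)^2}<\frac t{\gamma-2}=1-q.$$

By Lemma 2, the criterion fails. ∎

### Proof of Theorem 5

Take $n=\gamma^r$ voters. We construct their ballots round by round. Along the way we *discard* some candidates, and we keep an ordered *list* for each voter, initially empty. Order the discarded candidates so that those discarded later come first, breaking ties by a fixed order.

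In round $s$, call a voter *active* if her menu contains an undiscarded candidate and no member of her list. For a set $X$ of undiscarded candidates, let $f(X)$ be the number of active voters for whom every undiscarded member of the menu lies in $X$. Choose $D_s$ maximal under inclusion subject to

$$f(D_s)\ge\gamma^{s-1}|D_s|,$$

and discard its members. The empty set satisfies this inequality, and $f\le n$ implies $|D_s|\le\gamma^{r+1-s}$.

Consider the active voters whose menus still contain an undiscarded candidate. Take a nonempty group of them, and let $X$ be the set of undiscarded candidates on their menus. By the maximality of $D_s$, the group has at most

$$f(D_s\cup X)-f(D_s)<\gamma^{s-1}|X|$$

members. Apply Hall's (1935) theorem with $\gamma^{s-1}$ copies of each candidate. It assigns each of these voters an undiscarded candidate from her menu, with at most $\gamma^{s-1}$ voters per candidate. Append the assigned candidate to her list.

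Every voter whose menu now meets her list marks the earliest listed member of the menu. Every other voter has a wholly discarded menu, and marks its first member in the order of discarded candidates.

After round $r$, let $w$ be a chosen candidate. If it has not been discarded, discard it as $D_{r+1}=\{w\}$. Otherwise put $D_{r+1}=\emptyset$. Let $B$ be the set of undiscarded candidates. It excludes $w$, and it is nonempty because at most $\gamma^r+\dots+\gamma+1<2\gamma^r$ candidates were discarded.

Each voter ranks her list first, then the rest of $B$, and then the remaining discarded candidates in their order. These rankings produce the stated ballots, because lists are extended only at the end and only by candidates not yet discarded.

A member of $D_s$ appears on at most $1+\gamma+\dots+\gamma^{s-2}<\gamma^{s-1}/(\gamma-1)$ lists, and on none if $s=1$. For each $s=2,\dots,r+1$, fewer than $n/(\gamma-1)$ lists therefore meet $D_s$. So more than $n(1-r/(\gamma-1))$ voters have lists contained in $B$, and they all rank $B$ on top. The criterion thus requires $q>1-r/(\gamma-1)$. ∎

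### Proof of Theorem 6

1) Suppose that infinitely many $l$ have a veto quota $q_l<1$. Choose such numbers $l_0<l_1<\dots<l_r$ with

$$l_{i+1}\ge l_i+\frac{rt\,l_i}{1-q_{l_i}},$$

and run the procedure on the uniform profile with $m>l_r$.

We construct sets $D_0\subset\dots\subset D_r$ such that $|D_i|=l_i$, $w\in D_i$, and $D_i$ contains the menus of at least $i$ rounds. Start with any $l_0$-element set containing $w$.

Given $D_i$ with $i<r$, Lemma 2 yields $\beta(D_i)\ge1-q_{l_i}>0$. Each menu $S\not\subseteq D_i$ contributes at most $t\,l_i/|S|$ to $\beta(D_i)$. Hence some such menu has $|S|\le rt\,l_i/(1-q_{l_i})$. Extend $D_i\cup S$ to a set $D_{i+1}$ of size $l_{i+1}$.

The set $D_r$ contains all the menus, so $\beta(D_r)=0$. This contradicts Lemma 2.

2) For necessity, repeat the proof of (2) with the quota $q_l$, where $l=|S_{s+1}|$. This gives $|S_s|\le\lfloor l/(1-q_l)\rfloor$. The right-hand side is nondecreasing in $l$, so iteration gives $m\le M_r$.

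For sufficiency, let $m\le M_r$. After round $s$, keep the $M_{r-s}$ leaders, or all candidates if there are fewer. Call the resulting set $S_{s+1}$, so that $S_{r+1}$ consists of the winner.

Suppose that the winner lies in an $l$-element set $D$ whose complement is $q_l$-supported. Let $s$ be the last index with $S_s\not\subseteq D$. Then $S_{s+1}\subseteq D$ and $S_{s+1}\ne S_s$, so $|S_{s+1}|=M_{r-s}\le l$. In round $s$ the members of $S_{s+1}$ received a share of at least

$$M_{r-s}/M_{r-s+1}\ge1-q_{M_{r-s}}\ge1-q_l.$$

By Lemma 1, $S_{s+1}$ meets $A\setminus D$, a contradiction. ∎

## References

Brams, S. J. and Kilgour, D. M. (2011). Narrowing the field in elections: the next-two rule. MPRA Paper 30388.

Conitzer, V. and Sandholm, T. (2005). Communication complexity of common voting rules. In *Proceedings of the 6th ACM Conference on Electronic Commerce*, 78–87.

de Panafieu, É., Durand, F., and Lang, J. (2026). The communication complexity of instant-runoff voting. arXiv:2605.23743.

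Grofman, B. (2008). A taxonomy of runoff methods. *Electoral Studies*, 27:395–399.

Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society*, 10:26–30.

Halpern, D., Hossain, S., and Tucker-Foltz, J. (2024). Computing voting rules with elicited incomplete votes. arXiv:2402.11104.

Kondratev, A. Y. and Nesterov, A. S. (2020). Measuring majority power and veto power of voting rules. *Public Choice*, 183:187–210. Theorem and table numbers refer to arXiv:1811.06739.

Tomlinson, K., Ugander, J., and Kleinberg, J. (2023). Ballot length in instant runoff voting. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*. arXiv:2207.08958.

Woodall, D. R. (1997). Monotonicity of single-seat preferential election rules. *Discrete Applied Mathematics*, 77:81–98.
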